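\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\init}{l_{\mathsf{init}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\closed}{\mathsf{closed}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ga}{\G^{\mathsf{act}}_n}
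\newcommand{\Gp}{\G^{\mathsf{pas}}_n}
\newcommand{\Hr}{\mathbf{H}_{\mathsf{reach}}}
\newcommand{\Hs}{\mathbf{H}_{\mathsf{safe}}}
\newcommand{\defstyle}[1]{\textbf{#1}}

\title{Knowledge-Based Strategies Capture Finite Memory\\ in Polynomially Extended Games Against Nature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurov, Goranko and Lundberg synthesise strategies for teams playing against Nature by iterating a multi-agent knowledge-based subset construction (MKBSC). They prove that its $j$-th iteration is complete for knowledge-based strategies of order~$j$, given perfect distributed knowledge and an observable reachability objective. They also show that some games won with finite memory are lost at every order.

We show that the same construction is complete for \emph{all finite-memory strategies}, in every finite game and for every objective, once the game is extended by an initial round, polynomially many locations where the team cannot lose, and at most one observer. Strategies with $N\geq2$ memory states then appear by order $\log^*N+2$. They appear by order $\log^*N$ if the agents may also attach private notes to their actions. More generally, one extension with polynomially many locations in~$n$ realises, for every $j\geq1$, all strategies with memory $j$-fold exponential in~$n$ at order $j+2$, or at order~$j$ with notes. For extensions of polynomial size, neither order can be lowered.

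It follows that, for jointly observable games with reachability or safety objectives, the existence of a winning profile of fixed order $j\geq1$ is $j$-NEXPTIME-complete, and the existence of one of unspecified order is undecidable. Both lower bounds hold for two agents.
\end{abstract}

\noindent\textbf{Keywords:} multi-agent games, imperfect information, higher-order knowledge, finite memory, strategy synthesis, computational complexity

\section{Introduction}
\label{sec:intro}

This paper asks how much memory can be held in the nested knowledge of a team of agents. The agents pursue a common objective against Nature on a finite graph. Each sees only part of the current location and none of the other agents' actions. A strategy is \emph{knowledge-based of order~$j$} if it chooses actions from the agent's current knowledge of nesting depth~$j$ and from nothing else.

\paragraph{Motivation}
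Gurov, Goranko and Lundberg~\cite{GGL} compute such knowledge with their multi-agent knowledge-based subset construction, the MKBSC. Applied $j$ times to a game~$\G$, it gives a finite game~$\G^{j\K}$. Their Generalised Strategy Correspondence and Equivalence theorems~\cite[Section~5]{GGL} imply that a search for memoryless strategies in~$\G^{j\K}$ finds a winning profile of order~$j$ whenever one exists. The hypotheses are an observable reachability objective and a condition called perfect distributed knowledge (PDK).

This guarantee is relative to a class of strategies that can be small. There is a game that is won with finite memory but not with knowledge of any order~\cite[Section~6.3]{GGL}. Moreover, each iteration may cost an exponential, and \cite{GGL} does not determine whether that cost is necessary, or how much strategic ability it can buy.

\paragraph{Approach}
We keep the MKBSC as it is and prepare its input. The example just mentioned shows that some preparation is needed. We add an initial round in which Nature either starts the original game or moves to a \emph{phantom} part, where every play is won. In the phantom part, one agent sees something that it could have seen in the original game, while a second agent sees an excerpt or an annotated copy of it. The second agent in turn considers it possible that another agent sees an excerpt of this, and so on. Nested knowledge thus records nested sets of excerpts. With suitable annotations, these sets determine the current state of any given finite-memory strategy.

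\paragraph{Contributions}
Write $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$, and let $\log^*N$ be the least $j$ with $\exp_j(1)\geq N$. For every game~$\G$ and every $n\geq1$ we construct two extensions whose number of locations is polynomial in $n$ and the size of~$\G$. In the \emph{passive} extension the agents have just their original actions. In the \emph{active} one they also choose a private note in each round, which has no effect on the original game. Either extension may have one additional, observing agent.

Our main result, Theorem~\ref{thm:main}, is that the knowledge-based strategies of either extension, restricted to~$\G$, are exactly the finite-memory strategies of~$\G$. For every $j\geq1$, all strategies with at most $\exp_j(n)$ states are obtained at order~$j$ in the active extension and at order $j+2$ in the passive one. The extensions depend neither on~$j$ nor on the strategy or the objective. On them, the method of~\cite{GGL} is therefore complete for all finite-memory profiles, with no PDK assumption on~$\G$ and no restriction on the objective. Theorem~\ref{thm:optimal} shows that both orders are optimal among extensions of polynomial size.

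We then draw consequences for the synthesis problem of~\cite{GGL} itself, in which the input game is not extended (Theorem~\ref{thm:complexity}). For jointly observable games, which satisfy PDK, the problem is $j$-NEXPTIME-complete at each fixed order $j\geq1$, for reachability and for safety. With no bound on the order it is undecidable. Two agents and observable objectives suffice for the lower bounds.

\paragraph{Related work}
The framework and the device of adding an observer are from~\cite{GGL}. Our proofs also adapt an encoding of automaton runs due to Crespi Reghizzi and San Pietro~\cite{CS}, nested counters in the style of Stockmeyer~\cite{Sto}, and the use of alternating knowledge in lower bounds for epistemic model checking~\cite{MS,BMM}. Section~\ref{sec:related} gives details.

\paragraph{Structure}
Section~\ref{sec:prelim} recalls the games and the MKBSC. Section~\ref{sec:relays} builds the phantom part and computes the knowledge that it creates. Section~\ref{sec:memory} proves the main theorem. Section~\ref{sec:cost} treats optimality and complexity. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and conclude.

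\section{Preliminaries on games and higher-order knowledge}
\label{sec:prelim}

We use the model of~\cite{GGL} in its basic case (NN), where an agent's knowledge is computed without access to the actions or strategies of the others. We say that $A(x)$ \defstyle{determines} $B(x)$ if $A(x)=A(y)$ implies $B(x)=B(y)$ for all $x,y$ of the kind under discussion. A \defstyle{factor} of a word is a non-empty contiguous subword.

\subsection{Plays, objectives and strategies}

\begin{definition}[Game]
A \defstyle{multi-agent game with imperfect information against Nature}, or simply a \defstyle{game}, is a tuple $\G=(\Agt,\Loc,\init,\Act,\Delta,\Obs)$. It has finite sets $\Agt$ of agents and $\Loc$ of locations, an initial location~$\init$, a finite set $\Act=\prod_i\Act_i$ of action profiles, and transitions $\Delta\subseteq\Loc\times\Act\times\Loc$. Each agent~$i$ has a partition $\Obs_i$ of $\Loc$ into \defstyle{observations}, and $\obs_i(l)$ is the block containing~$l$. The game is \defstyle{jointly observable} if $(\obs_i(l))_{i\in\Agt}$ determines~$l$.
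\end{definition}

A \defstyle{history} is a finite path $h=l_0a_0l_1\ldots a_{t-1}l_t$ along $\Delta$ with $l_0=\init$. A \defstyle{play} is the sequence of locations on an infinite such path, and an \defstyle{objective} is any set of plays. Reachability, safety and parity objectives have their usual meaning. A reachability or safety objective is \defstyle{observable} if its set of target or safe locations is a union of observations, possibly of different agents.

The \defstyle{view} of agent~$i$ at~$h$ is
\[
\view_i(h)=(a_0(i),\obs_i(l_1))\cdots(a_{t-1}(i),\obs_i(l_t)).
\]
We write $h\approx_i g$ if $\view_i(h)=\view_i(g)$. The second components of the view form the agent's \defstyle{observation word}.

A (perfect-recall) \defstyle{strategy} maps observation words to actions. It is \defstyle{memoryless} if it depends only on the observation of the current location. It has \defstyle{finite memory} if it is computed by a \defstyle{transducer} $(M,m_0,\tau,\gamma)$, with a finite state set~$M$, an initial state~$m_0$, an update $\tau:M\times\Obs_i\to M$, and an action map $\gamma:M\to\Act_i$. We take $\tau$ to be total, which costs no states.

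A profile of strategies \defstyle{wins} an objective~$\Gamma$ if the prescribed action profile has a transition at every history consistent with the profile, and all resulting plays belong to~$\Gamma$.

\subsection{The iterated MKBSC}

For $s\subseteq\Loc$, $b\in\Act_i$ and $o\in\Obs_i$, let
\[
\delta_i(s,b,o)=\{l'\in o\mid (l,a,l')\in\Delta\text{ for some $l\in s$ and some $a$ with $a(i)=b$}\}.
\]

\begin{definition}[MKBSC~\cite{GGL}]
The locations of $\G^\K$ are tuples $s=(s(i))_{i\in\Agt}$ of subsets of~$\Loc$, and agent~$i$ observes~$s(i)$. All components of the initial tuple are $\{\init\}$. There is a transition $(s,a,s')$ if
\begin{itemize}
\item[(i)] for each $i$ there is $o_i\in\Obs_i$ with $s'(i)=\delta_i(s(i),a(i),o_i)$, and
\item[(ii)] there is $(l,a,l')\in\Delta$ with $l\in\bigcap_i s(i)$ and $l'\in\bigcap_i s'(i)$.
\end{itemize}
Only reachable tuples are kept. We put $\G^{0\K}=\G$ and $\G^{(k+1)\K}=(\G^{k\K})^\K$.
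\end{definition}

The PDK condition says that $\bigcap_i s(i)$ is a singleton for every location $s$ of~$\G^\K$. It holds when $\G$ is jointly observable. Each iteration turns $m$ locations into at most $2^{|\Agt|m}$. For fixed~$k$, the number of locations of $\G^{k\K}$ is therefore at most
\begin{equation}
\label{eq:size}
\exp_k\bigl((|\Agt|+|\Loc|)^{O(1)}\bigr).
\end{equation}

We shall work with a description of these games in terms of histories. Let $\ell^0(h)$ be the last location of~$h$, and put
\[
K_i^{k+1}(h)=\{\ell^k(g)\mid g\approx_i h\},
\qquad
\ell^{k+1}(h)=\bigl(K_i^{k+1}(h)\bigr)_{i\in\Agt}.
\]
We call $K_i^k(h)$ the \defstyle{knowledge state of order~$k$} of agent~$i$. The next lemma restates facts from~\cite[Sections~4 and~5]{GGL} in the form that we need.

\begin{lemma}
\label{lem:mkbsc}
Let $\G$ be jointly observable and let $k\geq1$.
\begin{itemize}
\item[(i)] Replacing each location of a history by $\ell^k$ of the prefix that ends there is a bijection from the histories of $\G$ to those of~$\G^{k\K}$. It preserves and reflects each~$\approx_i$.
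\item[(ii)] $\ell^k(h)$ determines $\ell^{k-1}(h)$, and hence the last location of~$h$.
\item[(iii)] $K_i^k(h)$, $a(i)$ and $\obs_i(l)$ together determine $K_i^k(hal)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k=1$. The definition of views gives
\[
K_i^1(hal)=\delta_i\bigl(K_i^1(h),a(i),\obs_i(l)\bigr),
\]
which proves~(iii). We have $\ell^0(h)\in K_i^1(h)\subseteq\obs_i(\ell^0(h))$. Joint observability then gives $\bigcap_iK_i^1(h)=\{\ell^0(h)\}$, which proves~(ii).

These two facts show that $(\ell^1(h),a,\ell^1(hal))$ is a transition of~$\G^\K$. Conversely, a transition $(\ell^1(h),a,s')$ has a witness $(\ell^0(h),a,l)\in\Delta$ with $l\in\bigcap_i s'(i)$. This forces $o_i=\obs_i(l)$ for every~$i$, so $s'=\ell^1(hal)$. The map in~(i) is thus a bijection. The set $K_i^1(h)$ is determined by the view at~$h$, and it determines the current observation. Hence the views in the two games determine each other.

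For $k>1$, apply the case $k=1$ to $\G^{(k-1)\K}$, which is jointly observable by construction. By the induction hypothesis, the first-order knowledge state at the image of $h$ in that game is~$K_i^k(h)$. This gives (i) and~(ii). It also shows that $K_i^k(hal)$ is determined by $K_i^k(h)$, $a(i)$ and the new observation $K_i^{k-1}(hal)$. By~(ii), applied to its elements, $K_i^k(h)$ determines $K_i^{k-1}(h)$. So (iii) follows from the induction hypothesis.
\end{proof}

In a jointly observable game, a \defstyle{knowledge-based strategy of order~$k$} is a map $\alpha_i$ from knowledge states of order~$k$ to actions. At a history~$h$ it plays $\alpha_i(K_i^k(h))$. By Lemma~\ref{lem:mkbsc}(iii), it is computed by a transducer whose states are the knowledge states. This is the induced transducer of~\cite{GGL}.

We transfer objectives from $\G$ to $\G^{k\K}$ along the bijection of Lemma~\ref{lem:mkbsc}(i), without changing their names. The winning profiles of order~$k$ in $\G$ are then exactly the winning memoryless profiles in~$\G^{k\K}$.

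\section{Extending a game by relays}
\label{sec:relays}

In this section we define the permitted changes to a game. They leave the task of the team as it was, but they change what the agents consider possible.

\subsection{Extensions and strategy preservation}

\begin{definition}[Extension]
\label{def:extension}
A game $\X$ is an \defstyle{extension} of $\G$ if the following hold.
\begin{itemize}
\item[(i)] Its agents are those of $\G$ and at most one more, the \defstyle{observer}, which we regard as having a single action in~$\G$.
\item[(ii)] An agent's action in $\X$ consists of an action in $\G$ and a \defstyle{note} from a fixed finite set. The extension is \defstyle{passive} if that set is a singleton, in which case we omit the notes.
\item[(iii)] Its locations are a new initial location $\start$, the locations of $\G$, called \defstyle{real}, and further locations, called \defstyle{phantom}. Each agent of $\G$ partitions the real locations as in~$\G$.
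\item[(iv)] From $\start$, every action profile has a transition to $\init$, and all other transitions lead to phantom locations. From a real location, the transitions are those of $\G$, with the notes ignored. From a phantom location, every action profile has a transition, and all transitions lead to phantom locations.
\end{itemize}
For an objective $\Gamma$ of $\G$, the objective $\widehat\Gamma$ of $\X$ consists of the plays $\start\cdot\pi$ with $\pi\in\Gamma$ and of all plays that visit a phantom location.
\end{definition}

A history of $\X$ is called real or phantom if its last location is. The \defstyle{restriction} of a strategy in $\X$ is the strategy in $\G$ obtained by giving it the observation of $\init$ first, then the observations made in~$\G$, and discarding its notes. The restriction of a profile also omits the observer.

\begin{lemma}[Strategy Preservation]
\label{lem:restrict}
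A profile wins $\widehat\Gamma$ in an extension of $\G$ if and only if its restriction wins $\Gamma$ in~$\G$. The restriction of a transducer is a transducer with no more states.
\end{lemma}

\begin{proof}
The initial round and the phantom histories never block, and the phantom plays are won. Delete the first round, the notes and the observer from the real histories consistent with the profile. What remains are exactly the histories of $\G$ consistent with its restriction. For the second claim, start the transducer in the state that it reaches on the observation of~$\init$.
\end{proof}

\subsection{The relay construction}

Fix a finite alphabet $\Lambda$ of \defstyle{letters} and a pause symbol $\bot\notin\Lambda$.

\begin{definition}[Relay]
A \defstyle{relay} is a nondeterministic finite automaton with one initial state and at least one transition for every state and input symbol. Each state~$q$ has an output $\out(q)\in\Lambda\cup\{\bot\}$. For every accepting run $q_0q_1\ldots q_t$, we require
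\[
\out(q_1)\cdots\out(q_t)\in\bot^*\,v\,\bot^*
\]
for some $v\in\Lambda^+$ whose last letter is determined by~$q_t$. The run is said to \defstyle{yield}~$v$. For a relay $R$, we write $R(x)$ for the set of words yielded by its accepting runs on the input~$x$.
\end{definition}

The basic relay is the \defstyle{copier}~$C$, with input alphabet $\Lambda\cup\{\bot\}$. It has the initial state $\wait$ and the accepting states $\open(c)$ and $\closed(c)$ for $c\in\Lambda$. The state $\open(c)$ outputs~$c$, and all other states output~$\bot$. For $b,c\in\Lambda$ and $x\in\Lambda\cup\{\bot\}$, its transitions are
\begin{gather*}
\wait\xrightarrow{x}\wait,\qquad
\wait\xrightarrow{c}\open(c),\qquad
\open(b)\xrightarrow{c}\open(c),\\
\open(b)\xrightarrow{x}\closed(b),\qquad
\closed(b)\xrightarrow{x}\closed(b).
\end{gather*}
On an input from $\bot^*v\bot^*$, the copier yields exactly the factors of~$v$.

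We use the \defstyle{tags} $0,1,2,3$, with successors $0^+=1$, $1^+=2$, $2^+=3$ and $3^+=1$.

\begin{definition}[Relay Extension]
\label{def:relayext}
Let $\G$ be jointly observable, with agent set $\Z_r$ for some $r\geq2$. For each agent~$i$, let $R_i$ be a relay with input alphabet $\Act_i\times\Obs_i$. Let $Q$ be the disjoint union of the state sets of $C$ and of all the~$R_i$. The extension $\G[R]$ has the agents and actions of~$\G$, and is defined as follows.
\begin{enumerate}
\item \textbf{Phantom locations.} These are tuples $(i,d,x,q)$, where $i$ is an agent and $d$ is a tag. If $d=0$, then $x\in\Obs_i$ and $q$ is a state of~$R_i$. Otherwise $x\in Q$ and $q$ is a state of~$C$.
\item \textbf{Observations.} Every agent recognises $\start$. At a real location~$l$, agent~$i$ sees $(0,\obs_i(l))$. At $(i,d,x,q)$, agent~$i$ sees $(d,x)$, agent $i+1$ sees $(d^+,q)$, and every other agent sees a fixed untagged symbol.
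\item \textbf{Transitions.} From $\start$, every action profile leads to $\init$ and to every phantom location whose fourth component is an initial state. An action profile~$a$ leads from $(i,d,x,q)$ to every location $(i,d,x',q')$ such that
\[
q\xrightarrow{(a(i),x')}q'\text{ in }R_i\quad\text{if }d=0,
\qquad
q\xrightarrow{\out(x')}q'\text{ in }C\quad\text{if }d\neq0.
\]
\end{enumerate}
\end{definition}

The game $\G[R]$ is jointly observable. Indeed, a location is phantom exactly if some agent sees a non-zero tag. In that case exactly two agents see tags, namely $d$ and~$d^+$. Since $(d^+)^+\neq d$, their roles cannot be exchanged, and so their observations determine the location.

This also shows that the phantom locations form a union of observations. Hence, if $\Gamma$ is an observable reachability or safety objective, then so is~$\widehat\Gamma$.

\subsection{Knowledge in the relay extension}

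Define the \defstyle{types} of a word $v\in\Lambda^+$ by
\[
\tp_0(v)=\text{the last letter of }v,
\qquad
\tp_{k+1}(v)=\{\tp_k(u)\mid u\text{ is a factor of }v\}.
\]
For instance, $\tp_1(v)$ is the set of letters of~$v$. For a real history $h$ of $\G[R]$, let $h^\circ$ be the history of $\G$ that remains when the first round is deleted.

\begin{lemma}[Knowledge Determines Types]
\label{lem:relay}
For every $k\geq0$ and every agent~$i$, on the real histories $h$ of $\G[R]$ the knowledge state $K_i^{k+1}(h)$ determines the set
\[
\{\tp_k(v)\mid v\in R_i(\view_i(h^\circ))\}.
\]
\end{lemma}

\begin{proof}
The first two components $(i,d)$ are constant along a phantom history~$g$. We call this pair the \emph{mode} of~$g$. The fourth components form a run of a relay. If this run is accepting, we call $g$ accepting and write $v(g)$ for the word that it yields. By Lemma~\ref{lem:mkbsc}(ii), $\ell^k(g)$ determines whether a history $g$ is an accepting phantom history, and if so, its mode.

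We first prove by induction on $k$ that
\begin{equation}
\label{eq:claim}
\text{on accepting phantom histories $g$, $\ell^k(g)$ determines $\tp_k(v(g))$.}
\end{equation}
For $k=0$ this is part of the definition of a relay.

For the step, let $g$ have mode $(i,d)$ and run $q_0\ldots q_t$. Let $D$ be the set of accepting histories $g'\approx_{i+1}g$ of mode $(i+1,d^+)$. In any such history, agent $i+1$ sees the third components, so these are $q_0,\ldots,q_t$. Its fourth components therefore form an accepting run of $C$ on $\out(q_1)\cdots\out(q_t)$. Conversely, every such run of $C$, together with the action profiles of~$g$, gives a member of~$D$. Thus $\{v(g')\mid g'\in D\}$ is the set of factors of~$v(g)$.

Now $\ell^{k+1}(g)$ determines the mode of $g$, and it has the component
\[
K_{i+1}^{k+1}(g)=\{\ell^k(g')\mid g'\approx_{i+1}g\}.
\]
Select the elements that indicate an accepting history of mode $(i+1,d^+)$. This gives $\{\ell^k(g')\mid g'\in D\}$. By the induction hypothesis, this set determines $\{\tp_k(v(g'))\mid g'\in D\}=\tp_{k+1}(v(g))$. This proves~\eqref{eq:claim}.

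Finally, let $h$ be real. In the same way, the accepting histories $g\approx_i h$ of mode $(i,0)$ yield exactly the words in $R_i(\view_i(h^\circ))$. Select the corresponding elements of $K_i^{k+1}(h)$ and apply~\eqref{eq:claim}.
\end{proof}

\section{From finite memory to higher-order knowledge}
\label{sec:memory}

Types lose information about arbitrary words. For example, a word and its reversal have the same types of positive order. We first annotate words with a ruler, so that types determine long factors. We then write the run of a transducer on an observation word in such a way that a long factor determines the state.

\subsection{Rulers}

Fix $n\geq1$. Let $\mu_1$ be the least power of two that is at least $\max(n,8)$, and put
\[
\mu_{k+1}=\mu_k2^{\mu_k-3},\qquad E_k=2^k\mu_k,\qquad P=4E_1.
\]
All these numbers are powers of two, $P=O(n)$, and $\mu_{k+1}\geq2^{\mu_k}$. Consequently,
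\begin{equation}
\label{eq:growth}
4E_{k+1}=E_k2^{\mu_k}
\qquad\text{and}\qquad
2^{E_k}\geq\exp_k(n).
\end{equation}

Now fix $j\geq1$. The \defstyle{ruler} is the sequence $\rho_p=(p\bmod P,\,y_p)$, for $p\in\N$, with bits $y_p$ chosen as follows. For $1\leq k<j$, call the interval $[bE_k,(b+1)E_k)$ the \emph{$k$-block} with index~$b$. It contains exactly $\mu_k$ positions $p\equiv2^{k-1}\pmod{2^k}$. At these positions, the bits spell $b\bmod2^{\mu_k}$ in binary. Different values of $k$ use disjoint positions, and all remaining bits are~$0$. By~\eqref{eq:growth}, the ruler has period~$4E_j$. Its alphabet $\Z_P\times\{0,1\}$ does not depend on~$j$.

\begin{lemma}
\label{lem:ruler}
For $1\leq k<j$, a factor of the ruler of length $2E_k-1$ determines its starting position modulo $4E_{k+1}$.
\end{lemma}

\begin{proof}
The factor determines its starting position modulo $4E_k$. For $k=1$ this is read from its first symbol. For $k>1$ it follows by induction from its prefix of length $2E_{k-1}-1$. The factor contains a complete $k$-block, whose offset within the factor is therefore known. The bits of this block give its index modulo $2^{\mu_k}$, and so its position modulo $E_k2^{\mu_k}=4E_{k+1}$.
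\end{proof}

From now on, every letter has a component in $\Z_P\times\{0,1\}$, whose first entry is its \emph{counter}. A word is \defstyle{counting} if the counter increases by one modulo $P$ from each letter to the next. It is \defstyle{ruled} if these components form a factor of the ruler. Ruled words are counting, and both properties pass to factors.

\begin{lemma}[Reconstruction]
\label{lem:reconstruct}
Let $1\leq k\leq j$, let $v$ be ruled, and let $u$ be counting.
\begin{itemize}
\item[(i)] If $\tp_k(u)=\tp_k(v)$ and $\min(|u|,|v|)\leq2E_k$, then $u=v$.
\item[(ii)] If $\tp_{k+1}(u)=\tp_{k+1}(v)$, then $u$ and $v$ have the same factors of length at most~$2E_k$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $k$, (i) implies~(ii), since every factor of either word has the same $\tp_k$ as some factor of the other. We prove (i) by induction.

For $k=1$, the two words have the same set of letters. A counting word of length $m$ has $\min(m,P)$ distinct counters. Since $2E_1<P$, the words have a common length less than~$P$. Their counters form the same proper arc of~$\Z_P$, and each counter belongs to just one letter. The arc fixes the order of the letters, so $u=v$.

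Suppose that $k<j$ and that (ii) holds for~$k$. Put $L=2E_k$ and $L'=2E_{k+1}$. Assume that $\tp_{k+1}(u)=\tp_{k+1}(v)$ and $\min(|u|,|v|)\leq L'$. The words have the same factors of length at most~$L$. If one word is shorter than~$L$, then so is the other, and each is a factor of the other. We may thus assume that both have length at least~$L$.

Suppose that $|v|>L'$. By Lemma~\ref{lem:ruler}, the first $L'-L+2$ factors of length $L$ in $v$ are distinct. They all occur in~$u$, so $|u|>L'$ as well, contrary to our assumption.

Hence $|v|\leq L'$. By Lemma~\ref{lem:ruler}, no word of length $L-1$ occurs twice in~$v$. Every factor of $u$ of length $L$ thus has a unique position in~$v$. Consecutive such factors overlap in $L-1$ letters, so their positions in $v$ are consecutive. It follows that $u$ is a factor of~$v$. Since $u$ contains both the first and the last factor of length $L$ of~$v$, we have $u=v$.
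\end{proof}

\subsection{Logs of transducers}

Keep $j$ fixed and write $E=E_j$. Let $(M,m_0,\tau,\gamma)$ be a transducer for agent~$i$ with at most $\exp_j(n)$ states. By~\eqref{eq:growth}, we can assign distinct codes in $\{0,1\}^E$ to its states. As in~\cite{CS}, we record every $E$-th state, one bit per round. We use the set of notes
\[
\Sigma=(\Z_P\times\{0,1\})\times\Z_4\times\{0,1\},
\]
which depends only on~$n$. The entry in $\Z_4$ is the \emph{colour} of a note. The interval $[eE,(e+1)E)$ is called \emph{epoch}~$e$.

\begin{definition}[Log]
Let $w=o_0\ldots o_{t-1}\in\Obs_i^*$, and let $m_p$ be the state of the transducer after $o_0\ldots o_{p-1}$. For $p=eE+f\leq t$ with $0\leq f<E$, put
\[
\nu_p=\bigl(\rho_p,\ e\bmod4,\ \text{bit $f$ of the code of $m_{eE}$}\bigr).
\]
The \defstyle{log} of $w$ is the word $(\nu_0,o_0)\cdots(\nu_{t-1},o_{t-1})$. Its \defstyle{state} is $m_t$, and its \defstyle{next note} is~$\nu_t$.
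\end{definition}

The note $\nu_p$ depends only on the observations before position~$p$. Hence prefixes of logs are logs, and appending the next note together with any observation to a log gives a log. Non-empty logs are ruled.

\begin{lemma}
\label{lem:log}
Suppose that two logs have a common suffix that contains $E$ consecutive letters of one colour. Then they have the same state and the same next note. This applies in particular if they have a common suffix of length $2E-1$.
\end{lemma}

\begin{proof}
Adjacent epochs have different colours, so the $E$ letters form a complete epoch in each log. They give the state at the beginning of that epoch, and the position of that beginning modulo~$4E$. The observations in the suffix then give all later states. These include $m_t$ and the state at the beginning of the epoch containing position~$t$. We also obtain $t\bmod4E$, which gives $\rho_t$, the colour of~$\nu_t$, and the index of its code bit. Finally, any $2E-1$ consecutive positions contain a complete epoch.
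\end{proof}

\subsection{The active extension}

Let $\G$ be any game. If it is jointly observable and has at least two agents, put $\G'=\G$. Otherwise let $\G'$ be $\G$ with an added observer, which has one action and sees the location; this is the dummy agent of~\cite[Section~3.2]{GGL}. In both cases Definition~\ref{def:relayext} applies to~$\G'$. Let $O$ be the union of its sets~$\Obs_i$.

In the active extension, an agent writes its own log, and a relay copies a recent factor of it. Let $\G'_\Sigma$ be $\G'$ with the action sets $\Act_i\times\Sigma$, where the second components do not affect transitions. Take $\Lambda=\Sigma\times O$.

The relay $R_i$ reads an input $((b,\nu),o)$ as the letter $(\nu,o)$. It behaves like the copier, with three changes.
\begin{enumerate}
\item On leaving $\wait$, it stores the colour $e$ of the first copied letter. Its accepting states are thus $\open(e,c)$ and $\closed(e,c)$.
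\item From these states, the transitions of the copier are available only on letters whose colour is not $e+2$ modulo~$4$.
\item From every state and on every input, it may move to a non-accepting sink $\dead$, which outputs~$\bot$.
\end{enumerate}
The \defstyle{active extension} is $\Ga=\G'_\Sigma[R]$. It is an extension of $\G$ with notes in~$\Sigma$, and it depends neither on $j$ nor on a transducer.

\begin{lemma}
\label{lem:active}
For every $j\geq1$, every transducer for an agent of $\G$ with at most $\exp_j(n)$ states is the restriction of a strategy of order $j$ in~$\Ga$.
\end{lemma}

\begin{proof}
Let $i$ be the agent. Call a real history $h$ \emph{faithful} if the agent's notes and observations in $h^\circ$ form a log. The \emph{window} of a non-empty log is its suffix consisting of the epoch of the last letter, as far as it has been written, and the preceding epoch, if there is one. The window of the empty log is empty.

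Consider a run of $R_i$ on a log that begins to copy in epoch~$e$. It can be accepting exactly if the log ends before epoch $e+2$, and it can stop copying at any point. So $R_i$ yields exactly the factors of the window. By Lemma~\ref{lem:relay} with $k=j-1$, on faithful histories $K_i^j(h)$ determines whether the window is empty and, if it is not, its type~$\tp_j$.

A non-empty window is ruled and has length at most $2E_j$. By Lemma~\ref{lem:reconstruct}(i), $K_i^j(h)$ therefore determines the window itself. A window shorter than $E_j$ is the whole log, and any other window begins with a complete epoch. By Lemma~\ref{lem:log}, on faithful histories $K_i^j(h)$ thus determines the state $m$ and the next note $\nu$ of the log.

We can therefore define $\alpha_i(K_i^j(h))=(\gamma(m),\nu)$ for faithful~$h$. On all other knowledge states, define $\alpha_i$ arbitrarily. After the first round the log is empty, and in every later round $\alpha_i$ supplies the next note. By induction, every real history on which agent $i$ follows $\alpha_i$ is faithful. Hence $\alpha_i$ plays the actions of the transducer.
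\end{proof}

Here and below, strategies are identified if they prescribe the same actions on all histories consistent with them.

\subsection{The passive extension}

In the passive extension, the relay guesses the notes. One further order of knowledge collects the guesses, and another is used to check them.

Take $\Lambda=\Sigma\times O\times\{0,1\}^2$. The last two bits are the \emph{begin mark} and the \emph{end mark}. The relay $R_i$ has an initial state, a sink $\dead$, and one state for each letter, which outputs that letter. The first two states output~$\bot$. On an input $(b,o)$, the relay moves as follows.
\begin{enumerate}
\item From the initial state, it moves to any letter with observation $o$ and the begin mark.
\item From a letter without the end mark, it moves to any letter with observation~$o$, no begin mark, and the next value of the counter.
\item From all other states, it moves to $\dead$.
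\end{enumerate}
The accepting states are the letters with the end mark. Thus, on a view with observation word~$w$, the relay yields all non-empty counting words whose observations spell~$w$, with the begin mark exactly on the first letter and the end mark exactly on the last.

The \defstyle{passive extension} is $\Gp=\G'[R]$. It too depends only on $\G$ and~$n$.

\begin{lemma}
\label{lem:passive}
For every $j\geq1$, every transducer for an agent of $\G$ with at most $\exp_j(n)$ states is the restriction of a strategy of order $j+2$ in~$\Gp$.
\end{lemma}

\begin{proof}
Let $i$ be the agent, and let $h$ and $g$ be real histories with $K_i^{j+2}(h)=K_i^{j+2}(g)$. It suffices to show that the transducer is in the same state after $h^\circ$ and after~$g^\circ$. The required strategy then applies $\gamma$ to this state.

By Lemma~\ref{lem:relay}, the words that $R_i$ yields on the two views have the same set of types $\tp_{j+1}$. This set is empty exactly when the view is empty, so we may assume that neither view is. Let $v$ be the log of the observation word of~$h^\circ$, with the two marks added. Then $v\in R_i(\view_i(h^\circ))$, so there is $u\in R_i(\view_i(g^\circ))$ with $\tp_{j+1}(u)=\tp_{j+1}(v)$. By Lemma~\ref{lem:reconstruct}(ii), $u$ and $v$ have the same factors of length at most $2E$, where $E=E_j$.

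We show by induction on the length that every prefix of $u$ is a log, once its marks are ignored. A non-empty prefix of length at most $2E$ is a factor of $v$ with the begin mark, and so it is a prefix of~$v$. Let $u'c$ be a longer prefix, where $c$ is a letter and $u'$ is a log. Its last $2E$ letters are also the last $2E$ letters of some prefix $v'c$ of~$v$. The logs $u'$ and $v'$ share a suffix of length $2E-1$. By Lemma~\ref{lem:log}, they have the same next note, and this is the note of~$c$. Hence $u'c$ is a log.

It follows that $u$ is the marked log of the observation word of~$g^\circ$. If $|u|\leq2E$, then $u$ is a factor of $v$ with both marks, so $u=v$. Otherwise, the last $2E$ letters of $u$ form a factor of $v$ with the end mark, that is, a suffix of~$v$. By Lemma~\ref{lem:log}, the two logs have the same state in this case too.
\end{proof}

\subsection{Strategy correspondence}

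We can now state the main result.

\begin{theorem}[Finite-Memory Strategy Correspondence]
\label{thm:main}
Let $\G$ be any game and let $n\geq1$. Let $(\X,c)$ be either $(\Ga,0)$ or $(\Gp,2)$. Then $\X$ is jointly observable, and its number of locations is polynomial in $|\Agt|$, $|\Loc|$ and~$n$. For a fixed number of agents, it is computable in time polynomial in $n$ and the size of~$\G$. The following hold for every objective~$\Gamma$.
\begin{itemize}
\item[(i)] For every $j\geq1$, every transducer for an agent of $\G$ with at most $\exp_j(n)$ states is the restriction of a strategy of order $j+c$ in~$\X$. If a profile of such transducers wins $\Gamma$ in~$\G$, then a memoryless profile wins $\widehat\Gamma$ in $\X^{(j+c)\K}$.
\item[(ii)] For every $k\geq1$, the restriction of a strategy of order $k$ in $\X$ has finite memory. If a memoryless profile wins $\widehat\Gamma$ in $\X^{k\K}$, then the restriction of the corresponding profile of order $k$ wins $\Gamma$ in~$\G$.
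\end{itemize}
In particular, $\Gamma$ is won in $\G$ with finite memory if and only if $\widehat\Gamma$ is won by a memoryless profile in some iterated MKBSC expansion of~$\X$.
\end{theorem}

\begin{proof}
Joint observability was checked after Definition~\ref{def:relayext}. In both extensions, $|\Lambda|=O(n\cdot|\Agt|\cdot|\Loc|)$, and every relay has $O(|\Lambda|)$ states. This gives the bound on the locations. For a fixed number of agents, the number of action profiles is polynomial as well, so the transitions can be listed in polynomial time.

The first sentence of~(i) is Lemma~\ref{lem:active} or Lemma~\ref{lem:passive}. The first sentence of~(ii) follows from Lemma~\ref{lem:mkbsc}(iii) and Lemma~\ref{lem:restrict}. By Lemma~\ref{lem:mkbsc}(i), the winning memoryless profiles of $\X^{k\K}$ are the winning profiles of order $k$ in~$\X$. By Lemma~\ref{lem:restrict}, these are the profiles of order $k$ whose restrictions win in~$\G$, whatever the observer plays. This gives the remaining claims.
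\end{proof}

Taking $n=1$, a winning profile with at most $N\geq2$ states per agent is detected within $\log^*N$ iterations on the active extension, and within $\log^*N+2$ on the passive one.

For comparison with~\cite{GGL}, fix~$j$. By~\eqref{eq:size}, every transducer induced from $\G^{j\K}$ has at most $\exp_j(n)$ states, for an $n$ polynomial in the size of~$\G$. For this~$n$, the $j$-th iteration on $\Ga$ covers those transducers and also every other transducer within that bound.

\begin{corollary}[Perfect Recall]
Suppose that every action profile has a transition at every location of~$\G$, and let $\Gamma$ be a reachability objective, observable or not. Then $\Gamma$ is won by a perfect-recall profile if and only if $\widehat\Gamma$ is won by a memoryless profile in some iterated expansion of~$\Gp$. The same holds for~$\Ga$.
\end{corollary}

\begin{proof}
By K\"onig's lemma, all outcomes of a winning profile reach the target within a common number of rounds. The agents can record their observations for that many rounds and play a fixed action afterwards. This is a winning finite-memory profile, so Theorem~\ref{thm:main} applies.
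\end{proof}

\section{The cost of higher-order knowledge}
\label{sec:cost}

\subsection{Optimality of the orders}

Let $\G_0$ be the following game with one agent. Its locations are the symbols $0$, $1$, $\#$ and~$?$, with $\#$ initial, and the agent sees the location. The agent has the actions $0$ and~$1$. Under either action, Nature may move to any location.

\begin{theorem}[Optimality]
\label{thm:optimal}
Fix $j,k\geq1$. Let $(\X_n)_{n\geq1}$ be jointly observable extensions of $\G_0$ with a number of locations polynomial in~$n$. Suppose that every transducer for $\G_0$ with at most $\exp_j(n)$ states is the restriction of a strategy of order $k$ in~$\X_n$. Then $k\geq j$. If the extensions are passive, then $k\geq j+2$.
\end{theorem}

\begin{proof}
Let $n$ be large, put $N=\exp_j(n)$, and let $\kappa$ be the number of the agent's knowledge states of order $k$ in~$\X_n$. By~\eqref{eq:size}, $\kappa\leq\exp_k(n^{O(1)})$.

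The strategy that plays $1$ in exactly every $N$-th round has a transducer with $N$ states, and none with fewer. By Lemma~\ref{lem:restrict}, $\kappa\geq N$. Hence $k\geq j$.

Now let the extensions be passive. For $x\in\{0,1\}^{N-2}$, consider the strategy that plays $0$ until it has seen the factor $x$ and afterwards the symbol~$?$, and plays $1$ from then on. It has a transducer with $N$ states, namely the $N-1$ states of the pattern-matching automaton for $x$ and one more. Let $\alpha_x$ be a strategy of order $k$ that restricts to it.

For $S\subseteq\{0,1\}^{N-2}$, let $w_S$ list the members of~$S$, separated by $\#$ and followed by one~$?$. For $b\in\{0,1\}$, let $h_{S,b}$ be the real history in which the agent plays $b$ in the initial round, and then plays $0$ while it observes~$w_S$.

Suppose that $x\in S\setminus S'$, and let $b$ be the action of $\alpha_x$ in the initial round. Both $h_{S,b}$ and $h_{S',b}$ are consistent with~$\alpha_x$. The strategy prescribes $1$ at the first and $0$ at the second, so their knowledge states differ. The pair of knowledge states at $h_{S,0}$ and $h_{S,1}$ therefore determines~$S$. It follows that $\kappa^2\geq2^{2^{N-2}}$. For large $n$ this is incompatible with $\kappa\leq\exp_{j+1}(n^{O(1)})$. Hence $k\geq j+2$.
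\end{proof}

\subsection{Complexity of strategy synthesis}

Theorem~\ref{thm:main} transfers lower bounds from finite-memory strategies to knowledge-based ones. We start from a version of the usual two-agent test for tilings (compare~\cite{PR,BGIZ}). We give the details because we need joint observability together with a bound on the memory.

Our Turing machines are nondeterministic and have one tape, infinite to the right, whose left end they never cross. A transition specifies a state, a symbol read, a new state, a symbol written, and a move in $\{-1,0,1\}$. A run rejects by having no applicable transition. A run that reaches the accepting state repeats its configuration forever.

\begin{lemma}
\label{lem:tiling}
From a machine $T$ and an input $w$, one can construct in polynomial time two jointly observable two-agent games $\Hr$ and~$\Hs$, with an observable reachability objective and an observable safety objective respectively, such that:
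\begin{itemize}
\item[(i)] if some run on $w$ accepts within $N$ steps, where $N>|w|$, then both games are won by transducers with $O(N^3)$ states;
\item[(ii)] if all runs on $w$ reject, then neither game is won by any profile.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Tiles.} Write $w=w_0\ldots w_{|w|-1}$, and let $w_{|w|}$ be the blank symbol. A tile is a tuple $(\theta,z,b,s)$ of a transition~$\theta$, an offset $z\in\{-2,\ldots,2\}$ from the head, a tape symbol~$b$, and an index $s\in\{0,\ldots,|w|,*\}$. If $z=0$, then $b$ must be the symbol read by~$\theta$. If $s\neq*$, then $b$ must be~$w_s$.

A tile $(\theta',z',b',s')$ may stand \emph{to the right} of $(\theta,z,b,s)$ if
\begin{itemize}
\item $\theta'=\theta$;
\item $z'=z+1$, or $z'=z\in\{-2,2\}$;
\item $s'=s=*$, or $s\neq*$ and $s'=\min(s+1,|w|)$.
\end{itemize}
It may stand \emph{above} $(\theta,z,b,s)$ if
\begin{itemize}
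\item the state of $\theta'$ is the new state of~$\theta$, and $s'=*$;
\item $b'$ is the symbol written by $\theta$ if $z=0$, and $b'=b$ otherwise;
\item $z'=0$ holds exactly when $z$ equals the move of~$\theta$.
\end{itemize}
An \emph{origin tile} has $z=s=0$ and a transition from the initial state. An \emph{accepting tile} has a transition from the accepting state.

Consider a tiling of $\{0,\ldots,t\}^2$ with an origin tile at $(0,0)$. By induction on~$y$, row $y$ has exactly one tile with $z=0$, in a column at most~$y$, and rows $0,\ldots,y$ describe the first $t+1$ cells of successive configurations of a run on~$w$.

Conversely, a run that accepts within $N$ steps gives a tiling $f$ of~$\N^2$, in which $z$ is the signed distance from the head, truncated to $[-2,2]$. For $B=N+2$, we have $f(x,y)=f(\min(x,B),\min(y,B))$, and row $B$ consists of accepting tiles.

\emph{Games.} Each of the agents $0$ and $1$ has a pointer in $\N^2$, initially $(0,0)$. When Nature moves, it increases each of the four coordinates by $0$ or~$1$. It must keep the pointer of agent~$1$ minus that of agent~$0$ in $\{(0,0),(1,0),(0,1)\}$.

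An agent observes the parities of its own coordinates and two bits. Its \emph{origin bit} says that its pointer has never moved. Its \emph{top bit} says that its vertical coordinate has increased in every round so far. A location is a pair of such observations, or one of two sinks $\mathsf{win}$ and $\mathsf{lose}$, which both agents recognise. The parities determine the difference of the pointers, so Nature's moves are well defined on these finitely many locations. The games are jointly observable by construction.

The agents' actions are tiles. A pair of tiles is \emph{correct} if two conditions hold. First, the tiles are equal, horizontally compatible or vertically compatible, according to the difference of the pointers. Second, every agent whose origin bit is set names an origin tile.

In $\Hs$, a correct pair lets Nature move, and any other pair leads to $\mathsf{lose}$. The objective is to avoid $\mathsf{lose}$.

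In $\Hr$, the agents may also pass. If both pass, Nature moves. A correct pair of tiles leads to $\mathsf{win}$, provided that every agent whose top bit is set names an accepting tile. All other action profiles lead to $\mathsf{lose}$. The objective is to reach $\mathsf{win}$.

\emph{Proof of (i).} From the parities, an agent keeps track of its coordinates, truncated at~$B$. In $\Hs$, it always names the tile of $f$ at its pointer. In $\Hr$, it passes $B$ times and then names that tile. These strategies win, and they have $O(B^3)$ states.

\emph{Proof of (ii).} Suppose that some profile wins. For $0\leq x,y\leq t$, let $f_i^t(x,y)$ be the action of agent $i$ after its pointer has followed the path
\[
\bigl(\min(p,x),\min(p,y)\bigr),\qquad p=0,\ldots,t.
\]
Nature can lead agent~$0$ along the path to $(x,y)$ while it leads agent~$1$ along the path to any of $(x,y)$, $(x+1,y)$ and $(x,y+1)$ that lies in the square.

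In $\Hs$, it follows that $f_0^t=f_1^t$ is a tiling with an origin tile at $(0,0)$, for every~$t$. So $T$ has arbitrarily long runs on~$w$. By K\"onig's lemma it has an infinite run, which does not reject.

In $\Hr$, choose the least $t$ for which some $f_i^t(x,y)$ is not a pass. Such a $t$ exists, since the play in which neither pointer moves is won. Every prefix of one of our paths is again such a path. So both agents pass on these paths before time~$t$, and all the histories just described are consistent with the profile. At none of them does exactly one agent pass. Since the square is connected, no value of $f_0^t$ or $f_1^t$ is a pass. Hence $f_0^t=f_1^t$ is a tiling with an origin tile at $(0,0)$ and an accepting tile at $(0,t)$. So $T$ has an accepting run on~$w$.
\end{proof}

Recall that $j$-NEXPTIME consists of the problems decidable in nondeterministic time $\exp_j(m^{O(1)})$ on inputs of length~$m$. Games are given by explicit lists of their locations, actions, transitions and observations.

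\begin{theorem}[Complexity of Synthesis]
\label{thm:complexity}
Consider jointly observable games with a reachability, safety or parity objective.
\begin{itemize}
\item[(i)] For every fixed $j\geq1$, deciding whether there is a winning knowledge-based profile of order $j$ is $j$-NEXPTIME-complete.
\item[(ii)] Whether there is a winning knowledge-based profile of some finite order is semi-decidable, but undecidable. No computable function of the input bounds the least such order, when it exists.
\end{itemize}
The lower bounds hold for two agents with an observable reachability objective, and for two agents with an observable safety objective.
\end{theorem}

\begin{proof}
For the upper bound in~(i), compute $\G^{j\K}$ and guess a memoryless profile. Check that the profile never blocks and that all its outcomes satisfy the objective. This is a test for reachable vertices and cycles in a graph, and it takes time polynomial in the size of~$\G^{j\K}$. The bound follows from~\eqref{eq:size}. Trying all profiles for $j=1,2,\ldots$ gives the semi-decision procedure in~(ii).

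For hardness, take a language in $j$-NEXPTIME. It has a machine $T$ and a polynomial $p$ such that all runs on an input $w$ accept or reject within $N=\exp_j(p(|w|))>|w|$ steps. Let $\mathbf H$ be either game of Lemma~\ref{lem:tiling}. Since $j\geq1$, we can choose $n$ polynomial in $|w|$ so that $\exp_j(n)$ is at least the memory bound $O(N^3)$ of that lemma.

Construct the active extension $\mathbf H^{\mathsf{act}}_n$ in polynomial time. No observer is added, so it has two agents. It is jointly observable, and its objective is observable and of the same kind as that of~$\mathbf H$. If $w$ is accepted, it has a winning profile of order $j$ by Theorem~\ref{thm:main}(i). Otherwise it has no winning profile at all, by Lemma~\ref{lem:tiling}(ii) and Lemma~\ref{lem:restrict}.

For~(ii), apply the same construction with $n=1$ to a deterministic machine on the empty input. If the machine accepts, then Theorem~\ref{thm:main} gives a winning profile of some order. If it rejects, then there is no winning profile. The accepting and the rejecting machines are recursively inseparable, so the problem is undecidable. A computable bound on the order would decide it.
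\end{proof}

\section{Related work}
\label{sec:related}

\subsection{Knowledge-based strategies and games}

For one agent, the subset construction is complete for observable parity objectives~\cite{Rei,CDHR}. For teams, the closest work is~\cite{GGL}, whose knowledge states are related to the $k$-trees of van der Meyden~\cite{Mey}. The theorems of~\cite{GGL} identify knowledge-based strategies with the particular transducers that the MKBSC induces. Theorem~\ref{thm:main} shows that, after one extension of the game, these are all the transducers. We know of no earlier result of this kind, nor of matching complexity bounds for synthesis at every fixed order.

The epistemic unfolding of Berwanger, Kaiser and Puchala~\cite{BKP} preserves perfect-recall strategies, but it can be infinite. Decidability is known under recurring common knowledge of the state~\cite{BM} and under forms of hierarchical information~\cite{BMB}. Saffidine, Schwarzentruber and Zanuttini~\cite{SSZ} represent joint policies by knowledge-based programs. Such programs have a control flow of their own, whereas the strategies studied here depend on the knowledge state alone.

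The undecidability of distributed synthesis with perfect recall~\cite{PR,PnR} does not by itself give Theorem~\ref{thm:complexity}(ii), because a winnable game need not have a winning knowledge-based profile. Theorem~\ref{thm:main} supplies the missing step. The tiling test of Lemma~\ref{lem:tiling} follows the idea of Bernstein, Givan, Immerman and Zilberstein~\cite{BGIZ}, who prove NEXPTIME-hardness of finite-horizon control for two agents, also under joint observability.

\subsection{Epistemic model checking and formal languages}

Van der Meyden and Shilov~\cite{MS} use nested knowledge to obtain non-elementary lower bounds for model checking with perfect recall. Bozzelli, Maubert and Murano~\cite{BMM} determine the exact complexity at each alternation depth. Passing a word from one agent to another through indistinguishable histories, as our relays do, is an idea from this line of work. In those problems a formula of the given depth is part of the input. Here the depth restricts the strategies, and the objective does not mention knowledge.

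Crespi Reghizzi and San Pietro~\cite{CS} show that every regular language is the letter-to-letter image of a strictly locally testable language over an alphabet of twice the size, with a window logarithmic in the number of states. Our logs, and their local verification in Lemma~\ref{lem:passive}, adapt that encoding. The passive extension is also analogous to Thomas's theorem that one existential set quantifier suffices to define any regular language~\cite{Tho}. The ruler is a variant of Stockmeyer's nested counters~\cite{Sto} over an alphabet that does not grow with the nesting depth. Binary sequences in which equal long factors are exponentially far apart were obtained by Beck~\cite{Bec}. The last step of Lemma~\ref{lem:reconstruct} is the familiar assembly of a word from its overlapping factors.

\section{Conclusion}
\label{sec:conclusion}

We have compared higher-order knowledge with finite memory as a resource for teams that play against Nature.

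\paragraph{Conclusions}
After an extension with polynomially many locations, the two resources give the same strategies on the original game. Each further order of knowledge provides one more exponential of memory, and doing without private notes costs exactly two orders in the worst case. The iterated MKBSC is thereby complete for finite-memory synthesis. For jointly observable games, guessing a memoryless profile in its $j$-th iteration matches the complexity of synthesis at order~$j$.

The completeness theorem concerns knowledge in the extended game. Much of that knowledge is about phantom histories, so the resulting strategies need not have a natural explanation in terms of the original game.

\paragraph{Future work}
It remains open for which natural classes of games knowledge captures finite memory without any extension. We have also not treated the cases of~\cite{GGL} in which knowledge is computed from the other agents' actions or strategies. Finally, our simulation applies to all transducers at once. For a particular objective, a smaller extension or a lower order may suffice.

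\end{document}
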